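# Topology of Half-Rectified Level Sets: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Freeman and Bruna showed that the level sets of a regularized ReLU network with one hidden layer are almost connected. Their theorem bounds the energy needed to join two networks by an approximation error and by the cost of compressing each hidden layer, where the compressed units may rotate through a small angle. The existing proofs estimate the loss along a path on which active units rotate.

We show that no such path is needed. The optimal angle in the bound is zero, and at angle zero the theorem follows from one convexity statement applied to a list of six networks. The proof is self-contained and gives the full statement with explicit constants. We also replace the covering argument behind asymptotic connectedness by the deletion of the smallest output weight. At width $m$ and input dimension $n$, this improves the energy gap from $O(m^{-1/n})$ to $O(1/m)$.

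## 1 Introduction

The loss of a neural network is not convex, yet wide networks are routinely trained by local search. A natural way to examine this is to ask how far the loss must rise along the best path between two given networks. If it never has to rise, the level sets are connected and no strict local minimum is poor.

Freeman and Bruna [1, Theorem 2.4] bounded this rise for arbitrary pairs of half-rectified networks with one hidden layer. They compress both endpoints and use the freed units to pass through an optimal narrow network. Their compression moves both layers at once, and they control it with an auxiliary network of twice the width and an estimate on correlations of rectified features. The work closest to ours is by Baturin [2], who treats convex Lipschitz losses. He keeps the auxiliary network but replaces the correlation estimate by a Lipschitz bound. He also supplies a step that [1] leaves out: the two halves of the path may place the narrow network in different positions, so he permutes its units one at a time through a spare position, with a separate argument when there is none.

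Related constructions connect dropout-stable deep networks [3], networks with good subsets of features [4], and minimizers of regularized empirical risks [5]. Dimension-free bounds are known for solutions found by stochastic gradient descent [6] and for descent from a random initialization [7]. Those two results do not cover arbitrary endpoints.

In this work we keep the plan of [1], which is to pass through a narrow network, and remove its technical parts. First, the rotation can be undone at a single point before any path is built, at the price the theorem already allows. This eliminates the auxiliary network, the correlation estimate, and every error term along the path. Second, two copies of the narrow network that agree where they overlap can be joined directly. This eliminates the permutation procedure and its case distinction. Finally, asymptotic connectedness follows by deleting small weights, with no covering of the sphere.

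Section 2 states the results, Section 3 discusses their scope, and Appendix A contains all proofs. No result from the works cited is used in the proofs.

## 2 Topology of Level Sets

We work in the setting of [1, Section 2.3]. Let $(X,Y)\sim P$ take values in $\mathbb R^n\times\mathbb R$ and have finite second moments. The measure $P$ may be empirical, and $X$ may contain a constant coordinate. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the norm of $L^2(P)$, and $\|\beta\|_0$ for the number of nonzero entries of $\beta$.

A network of width $m$ is a pair $\theta=(W,\beta)$, where $W$ has rows $w_1,\dots,w_m$ in the closed unit ball of $\mathbb R^n$ and $\beta\in\mathbb R^m$. Let $\mathcal W$ be the set of these pairs. For $\kappa>0$, the energy and its level sets are

$$
F(\theta)=\Big\|Y-\sum_{i=1}^m\beta_i z(w_i)\Big\|^2+\kappa\|\beta\|_1,
\qquad
\Omega(\lambda)=\{\theta\in\mathcal W: F(\theta)\le\lambda\},
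$$

where $z(w)=\max(0,\langle w,X\rangle)$. Let $\sigma^2$ be the operator norm of $\mathbb E\,XX^T$. The rectifier is 1-Lipschitz, so

$$
\|z(w)-z(v)\|\le\|\langle w-v,X\rangle\|\le\sigma|w-v|. \tag{1}
$$

### 2.1 Preliminaries

The theorem involves two quantities from [1]. The *oracle risk* $e(l)$ is the least energy of a network of width $l$, with $e(0)=\|Y\|^2$. The *robust compressibility* of a first layer $W$, for $0\le k\le m$ and $\alpha\ge0$, is

$$
\delta_W(k,\alpha)=\min\big\{F(V,c):\ (V,c)\in\mathcal W,\ \|c\|_0\le k,\ \angle(v_i,w_i)\le\alpha\text{ for all }i\big\}. \tag{2}
$$

It is written $\delta_W(k,\alpha;m)$ in [1]. The condition $(V,c)\in\mathcal W$ is implicit there: the path visits the minimizer, and without a bound on the rows the penalty could be scaled away. We set $\angle(v,w)=0$ if either vector is zero. Any stricter convention, on zero rows or on the lengths of the $v_i$, can only increase $\delta_W$ and weaken the bound to be proved.

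These minima exist because $F$ is continuous by (1), the constraints are closed, the rows are bounded, and $F(V,c)\ge\kappa\|c\|_1$. Since $c=0$ is feasible, a minimizer in (2) has energy at most $\|Y\|^2$. It therefore satisfies

$$
\Big\|Y-\sum_i c_i z(v_i)\Big\|\le\|Y\|,
\qquad
\sigma\|c\|_1\le D:=\frac{\sigma\|Y\|^2}{\kappa}. \tag{3}
$$

Call two networks $(W,\beta)$ and $(W',\beta')$ **aligned** if $\angle(w_i,w_i')=0$ at every index where $\beta_i$ and $\beta_i'$ are both nonzero. All our paths come from the following statement.

**Proposition 2.1.** *For every $\Lambda$, two aligned networks in $\Omega(\Lambda)$ are joined by a continuous path in $\Omega(\Lambda)$.*

This combines three familiar moves: rescaling a unit, moving an unused unit, and interpolating the output layer. All three occur in [1] and [2], and the last two are the basic steps of [3].

The next statement disposes of the angle. It compares two numbers and involves no path.

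**Proposition 2.2.** *For all $W$, $k$ and $\alpha$,*

$$
\delta_W(k,0)\le\delta_W(k,\alpha)+2\|Y\|D\,\alpha+D^2\alpha^2 .
$$

### 2.2 Main result

**Theorem 2.3** (Freeman and Bruna [1, Theorem 2.4], with explicit constants). *Let $\theta^A=(W^A,\beta^A)$ and $\theta^B=(W^B,\beta^B)$ lie in $\Omega(\lambda)$. They are joined by a continuous path in $\mathcal W$ on which $F\le\max(\lambda,\epsilon)$, where*

$$
\begin{aligned}
\epsilon=\inf_{0\le l\le m,\ \alpha\ge0}\Big(\max\big\{e(l),\ &\delta_{W^A}(m,0),\ \delta_{W^A}(m-l,\alpha),\\
&\delta_{W^B}(m,0),\ \delta_{W^B}(m-l,\alpha)\big\}+C_1\alpha+D^2\alpha^2\Big)
\end{aligned}
\tag{4}
$$

*and $C_1=2\|Y\|D$. Moreover, the infimum is attained at $\alpha=0$:*

$$
\epsilon=\min_{0\le l\le m}\max\big\{e(l),\ \delta_{W^A}(m-l,0),\ \delta_{W^B}(m-l,0)\big\}. \tag{5}
$$

The statement in [1] has a remainder $O(\alpha^2)$ and an unspecified constant $C_1$ depending only on $\kappa$ and $P$. Formula (4) is of exactly this form. For comparison, when $\|Y\|=\sigma=1$ our constant is $2/\kappa$, while the last estimate in the proof of [1] has first-order coefficient $4/\kappa$. Baturin already uses zero perturbation when deriving his rates. The point of (5) is that this special case implies the whole finite-width theorem. Appendix A.5 recovers his finite-width bound in the same way.

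Asymptotic connectedness concerns the excess of $\max(\lambda,\epsilon)$ over $\lambda$. The number $\epsilon$ itself is at least $e(m)$, which need not tend to zero when $\kappa>0$. The rate stated in [1, Corollary 2.5] is $O(m^{-1/n})$. For Lipschitz losses and $n\ge2$, [2] obtains $O(m^{-1/(n+1)})$ near the optimum and $O(m^{-1/(n-1)})$ at a fixed level above it. For the square loss, the dimension can be removed from the exponent.

**Corollary 2.4.** *Let $m\ge2$. For every $\lambda$ and every pair of networks in $\Omega(\lambda)$,*

$$
\epsilon\le\lambda+\frac{2D^2}{m}.
$$

*If $e(l)\le\lambda$ for some $l\le m/2$, then $\epsilon\le\lambda+2D^2l/m^2$. In particular, the energy gap is $O(m^{-2})$ at each fixed level $\lambda>\inf_l e(l)$.*

The proof computes the cost of deleting one weight at a minimizer. This is the saliency calculation of LeCun, Denker and Solla [8], which also underlies backward greedy selection [9]. The resulting $1/k$ trade-off between sparsity and squared error is classical [10, 11].

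## 3 Discussion

The path in Theorem 2.3 never turns a unit that contributes to the output. Each of its pieces either fixes the output function and does not increase the penalty, or is a segment on which the energy is convex. The data distribution enters only through the energies of six networks, which is why nothing has to be estimated between them.

As in [1], the result asserts that a path exists and does not say that gradient descent finds it. Corollary 2.4 gives a vanishing gap, not exact connectedness at finite width. We leave two questions open.

- *Sharpness.* We do not know whether the rate $1/m$ is optimal among bounds that are uniform in the level and the input dimension.
- *Depth.* In a deeper network, the outgoing weights of an inner unit do not enter the loss convexly. The constructions of [3, 4] work layer by layer, and it would be interesting to combine them with a penalty that makes every endpoint compressible.

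## A Proofs

### A.1 Proof of Proposition 2.1

Call a unit $(w_i,\beta_i)$ *active* if $\beta_iw_i\ne0$. Let $u_i$ be the normalized $i$-th row of whichever of the two networks has unit $i$ active. If both do, alignment makes the two choices equal. If neither does, take $u_i=0$.

In each network, bring every row $w_i$ to $u_i$ as follows.

- Move an active unit along $(sw_i,\beta_i/s)$ for $1\le s\le1/|w_i|$.
- For an inactive unit, shrink $\beta_i$ to zero and then slide $w_i$ straight to $u_i$.

These moves stay in $\mathcal W$, preserve the output, and do not increase the penalty. We reach two points of $\Omega(\Lambda)$ with the same first layer $U$. Since $F(U,\cdot)$ is convex, the segment between them lies in $\Omega(\Lambda)$. $\square$

### A.2 Proof of Proposition 2.2

Let $(V,c)$ attain $\delta_W(k,\alpha)$. For each $i$ with $w_i\ne0$, replace $v_i$ by $|v_i|\,w_i/|w_i|$. The new network is feasible for $\delta_W(k,0)$ and has the same penalty.

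A chord is no longer than its arc, so each row has moved by at most $\alpha$. By (1) and (3), the output has moved by at most $\sigma\alpha\|c\|_1\le D\alpha$ in $L^2(P)$. The old residual has norm $r\le\|Y\|$, so the energy has grown by at most

$$
(r+D\alpha)^2-r^2\le2\|Y\|D\alpha+D^2\alpha^2. \qquad\square
$$

### A.3 Proof of Theorem 2.3

By Proposition 2.2, the right side of (5) is at most that of (4). The reverse inequality follows by taking $\alpha=0$, since $\delta_W(m,0)\le\delta_W(m-l,0)$. This proves (5).

Let $l$ attain the minimum in (5), and let $\eta^A$ and $\eta^B$ attain $\delta_{W^A}(m-l,0)$ and $\delta_{W^B}(m-l,0)$. Choose sets $I$ and $J$, each of $l$ indices, such that the output weights of $\eta^A$ vanish on $I$ and those of $\eta^B$ vanish on $J$.

Let $\tau^I\in\mathcal W$ consist of an optimal network of width $l$ in the positions $I$, with zeros elsewhere. Define $\tau^J$ from $\tau^I$ by exchanging the units in $I\setminus J$ with those in $J\setminus I$, which is a set of the same size. Both networks have energy $e(l)$. Hence the six networks

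$$
\theta^A,\quad\eta^A,\quad\tau^I,\quad\tau^J,\quad\eta^B,\quad\theta^B
$$

lie in $\Omega(\max(\lambda,\epsilon))$. Consecutive ones are aligned:

1. $\theta^A$ and $\eta^A$ have rows at angle zero by (2), and so do $\eta^B$ and $\theta^B$.
2. $\eta^A$ and $\tau^I$ have output weights with disjoint supports, and so do $\tau^J$ and $\eta^B$.
3. The supports for $\tau^I$ and $\tau^J$ can meet only in $I\cap J$, where their rows coincide.

Proposition 2.1 joins each network to the next within $\Omega(\max(\lambda,\epsilon))$. $\square$

### A.4 Proof of Corollary 2.4

Fix $W\in\{W^A,W^B\}$ and $\alpha\ge0$. We claim that, for $2\le k\le m$,

$$
\delta_W(k-1,\alpha)\le\delta_W(k,\alpha)+D^2/k^2. \tag{6}
$$

Let $(V,c)$ attain $\delta_W(k,\alpha)$. If $\|c\|_0<k$, the claim is immediate. Otherwise, by (3), the nonzero weight $c_i$ of least absolute value satisfies $\sigma|c_i|\le D/k$.

For $s\ge0$, let $q(s)$ be the energy after replacing $c_i$ by $sc_i$. On this half-line $q$ is a polynomial of degree at most two. By (1), its coefficient of $s^2$ is

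$$
a=c_i^2\|z(v_i)\|^2\le c_i^2\sigma^2\le D^2/k^2.
$$

All these networks are feasible for $\delta_W(k,\alpha)$, so $q$ is minimal at the interior point $s=1$. Thus $q(s)=q(1)+a(s-1)^2$, and taking $s=0$ gives (6).

Now sum (6), using $1/k^2\le1/(k-1)-1/k$ and $\delta_W(m,\alpha)\le\lambda$. This gives

$$
\delta_W(k,\alpha)\le\lambda+D^2\Big(\frac1k-\frac1m\Big),\qquad1\le k\le m. \tag{7}
$$

The angle constraint is vacuous at $\alpha=\pi$, so $e(k)=\delta_W(k,\pi)$ obeys the same bound.

Take $l=\lfloor m/2\rfloor$ in (5). Both $l$ and $m-l$ are at least $m/3$, so (7) bounds all three terms by $\lambda+2D^2/m$. If instead $l\le m/2$ satisfies $e(l)\le\lambda$, then (5) and (7) give

$$
\epsilon\le\lambda+\frac{D^2l}{m(m-l)}\le\lambda+\frac{2D^2l}{m^2}.
$$

For fixed $\lambda>\inf_l e(l)$, one such $l$ serves for all large $m$. $\square$

### A.5 Lipschitz losses

This subsection is not needed for the results above. In [2], the square loss is replaced by a convex $L$-Lipschitz loss whose risk is finite and bounded below by $\underline R$. The angle constraint in (2) becomes $|v_i-w_i|\le r$. Given $l$ and $r$, let $\Lambda$ be the maximum of $\lambda$, $e(l)$ and the two compression values at sparsity $m-l$.

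A compression minimizer $(V,c)$ has $\|c\|_1\le(\Lambda-\underline R)/\kappa$. Restoring the original rows therefore gives, by (1),

$$
F(W,c)\le\Lambda+\frac{L\sigma r}{\kappa}\,(\Lambda-\underline R).
$$

Use the two networks $(W,c)$ so obtained as $\eta^A$ and $\eta^B$ in A.3. The only property of the loss used in Proposition 2.1 is convexity, so the whole path obeys the displayed bound. This is [2, Theorem 4.2], with the same constant. $\square$
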